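\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Look far, not back: ensemble Kalman iterations reach the limit of
tractability for oscillatory inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how much oscillation in a forward operator an ensemble
Kalman method can tolerate, and we show that no efficient algorithm tolerates more.
We consider $\alpha n$ equations $A\theta+N(\theta)=d$ in $n$ unknowns, where $A$ is
Gaussian and $N$ is an arbitrary bounded perturbation with relative slope $\gamma$.
If $\alpha>1+\gamma^2$, an ensemble iteration with fixed spread converges linearly to
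the exact solution, under a mild smoothness condition, although the misfit can have
spurious local minima. If $\alpha<1+\gamma^2$, every algorithm needs exponentially many
evaluations in the worst case, even if it knows $A$ and receives all derivatives.
For every concave modulus of continuity of $N$, off this threshold, we find the
smallest error that subexponentially many evaluations can guarantee. The ensemble
method attains it with $n+O(1)$ evaluations. Descent methods with exact derivatives
need exponentially many evaluations once $\gamma\ge14$, however large $\alpha$ is.
This gives a sharp form of a heuristic claim of Haber, Lucka and Ruthotto.
We also treat ensembles of one particle, nonlinear trends and stationary random fields.
\end{abstract}

\section{Introduction}

Many forward operators in inverse problems and in learning consist of a smooth trend
and small, rapid fluctuations. Time averages of chaotic simulations and long unrolled
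computations are typical sources \cite{DDSW,Metz}. Differentiation multiplies a
fluctuation by its frequency. An exact gradient, computed by back propagation or by an
adjoint solver, may therefore say little about the trend.

Ensemble Kalman methods \cite{Evensen,ILS,SS,KS} replace the Jacobian by differences of
forward evaluations. Haber, Lucka and Ruthotto \cite{HLR} proposed a version that redraws
its particles and may store old ones. For the operator $A\theta+\epsilon\sin(lB\theta)$ they
argued heuristically that widely spread particles ignore the oscillation, so that the method
may succeed where derivative-based descent fails. Their argument and experiment raise three
questions. How accurately does the ensemble method solve such a problem? Can another
algorithm do better? Do descent methods really fail?

To our knowledge, the existing theory does not answer them. Convergence rates for
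ensemble Kalman methods are known for linear operators, most recently in \cite{LLSW}, and
for smooth nonlinear ones \cite{CT}. The closest work is that of Dunbar, Duncan, Stuart and
Wolfram \cite{DDSW}, who show by a formal multiscale expansion that an ensemble Kalman
sampler follows the smooth part of a rapidly oscillating operator. Implicit filtering
\cite{GK} reaches an accuracy set by the size of the noise, and converges exactly if the
noise decays suitably and the stencil shrinks. Nearly matching upper and lower bounds are known
for scalar functions that are approximately convex \cite{RL}, and smoothing provably helps
in tensor PCA and single-index models \cite{ADGM,DNGL}.

In this paper, we answer the three questions for a Gaussian linear trend with
$m\approx\alpha n$ outputs, $n$ unknowns and an arbitrary perturbation. Let $\psi$ be the modulus
of continuity of the perturbation, in root mean square over the outputs. The
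answers are expressed through one number,
\begin{equation}\label{eq:rstar}
r_*=\max\{r\ge0:\ \psi(r)\ge r\sqrt{\alpha-1}\}.
\end{equation}
For every $\delta>0$, the ensemble method reaches the error $r_*+\delta$ with $n+O(1)$ evaluations
(Theorem~\ref{thm:upper}). No algorithm can guarantee $r_*-\delta$ with fewer than $e^{cn}$
evaluations (Theorem~\ref{thm:lower}). For amplitude $\epsilon$ and slope $\gamma$, the
optimal error thus jumps from $2\epsilon/\sqrt{\alpha-1}$ to zero at $\alpha=1+\gamma^2$.
Descent methods can need exponentially many evaluations to halve their initial error,
even far above this threshold (Theorem~\ref{thm:local}). All of these bounds are unconditional.

The proofs use several known ideas. Rotation invariance turns adaptive matrix-vector products
into nonadaptive ones \cite{Bolthausen,SWYZ}. A random map can contract along typical orbits
although its Lipschitz constant exceeds one, as is familiar from random recurrent networks
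\cite{SCS,ZMW}. Hiding a solution in a small ball is a classical source of lower bounds
\cite{NY}. Our contribution is the exact optimal error \eqref{eq:rstar}, the proof that a
finite ensemble attains it without knowing the trend, and the separation from descent methods.

The rest of the paper proceeds as follows. Sec.~\ref{sec:method} describes the method.
In Sec.~\ref{sec:conv} we prove convergence and compare the method to all others.
Sec.~\ref{sec:ext} removes the stored ensemble and allows nonlinear trends.
Sec.~\ref{sec:ex} contains two examples, and Sec.~\ref{sec:conc} discusses what remains open.

\section{The ensemble Kalman iteration}\label{sec:method}

We wish to recover $\theta^*\in\R^n$ from the data $d=A\theta^*+N(\theta^*)\in\R^m$.
The residual and the misfit are
\[
F(\theta)=A\theta+N(\theta)-d,\qquad \phi(\theta)=\tfrac12\|F(\theta)\|^2 .
\]
The method can evaluate $F$, but it does not know how $F$ splits into $A$ and $N$.
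Given perturbations $\Omega=[\omega_1,\dots,\omega_k]$ of a point $\theta$, the update of
\cite{HLR} is
\begin{equation}\label{eq:update}
\theta\leftarrow\theta-\mu\,\Omega H^{-1}Q^\top F(\theta),\qquad
Q=[F(\theta+\omega_1)-F(\theta),\dots,F(\theta+\omega_k)-F(\theta)],
\end{equation}
where $H=I$ or $H=Q^\top Q+\Gamma$. Algorithm~\ref{alg} is the simplest form of their variant with
memory. It stores $n$ orthogonal particles, draws no further ones, and uses $\Gamma=0$ and $\mu=1$.
The variant without memory is studied in Sec.~\ref{sec:ext}.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE \textbf{Inputs:} start $\theta_0$, spread $\sigma>0$, orthogonal matrix $V\in\R^{n\times n}$.
\STATE Set $\Omega=\sigma\sqrt n\,V$ and compute the matrix $Q$ of \eqref{eq:update} at $\theta_0$.
\FOR{$j=0,1,2,\dots$}
\STATE $\theta_{j+1}=\theta_j-\Omega(Q^\top Q)^{-1}Q^\top F(\theta_j)$.
\ENDFOR
\end{algorithmic}
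\caption{Ensemble iteration with stored particles. The first $j$ steps cost $n+j$ evaluations.}
\label{alg}
\end{algorithm}

Unlike \cite{HLR}, we use no line search, because the iterates must be free to cross barriers of
$\phi$. The spread $\sigma$ is never reduced.

\section{Convergence and comparison to other methods}\label{sec:conv}

\subsection{Convergence analysis for oscillatory problems}

We make two assumptions.
\begin{itemize}
\item[A1:] $m=\lceil\alpha n\rceil$ for a fixed $\alpha>1$. The entries of $A$ are independent
standard normal variables, and $N,\theta^*,\theta_0,V$ are fixed before $A$ is drawn.
\item[A2:] For all $\theta,\theta'$,
\[
\|N(\theta)-N(\theta')\|\le\sqrt m\,\psi(\|\theta-\theta'\|).
\]
Here $\psi$ is a fixed continuous, concave, nondecreasing function with $\psi(0)=0$ and
$\sup\psi=2\epsilon\in(0,\infty)$. We call $\gamma=\psi'(0+)\in(0,\infty]$ the slope.
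\end{itemize}
Since $\|Au\|\approx\sqrt m\|u\|$, the derivative of $N$ can dominate $A$ when $\gamma>1$. Put
\[
\beta=\sqrt{\alpha-1},\qquad u=\theta-\theta^*,\qquad R(u)=N(\theta^*+u)-N(\theta^*),
\]
so that $F(\theta)=Au+R(u)$. By concavity, $r_*=0$ if $\gamma<\beta$. If $\gamma>\beta$, then
$r_*>0$ and $\psi(r)>\beta r$ on $(0,r_*)$.

We say that an event has \emph{overwhelming probability} if it fails with probability at most
$e^{-cn}$ for all $n\ge n_0$. The constants $c>0$ and $n_0$ may depend on $\alpha$, $\psi$ and fixed
tolerances, but not on $N,\theta^*,\theta_0,V$.

We need some facts about Gaussian matrices. The singular values of $A$ lie within
$\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ \cite{DS}. Let
$A^+=(A^\top A)^{-1}A^\top$ and let $\zeta\sim\mathcal N(0,I_m)$ be independent of $A$. Then
$\|A^+\zeta\|^2$ is distributed as a ratio $\chi^2_n/\chi^2_{m-n+1}$ of independent variables
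\cite[Sec.~3.2]{Muirhead}. Hence there is $\lambda=\lambda(\alpha)>0$ such that, for every
$\eta>0$, with overwhelming probability
\begin{equation}\label{eq:gauss}
\lambda I\preceq A^\top A/m\preceq9I,\qquad
\big|\|A^+\zeta\|-1/\beta\big|\le\eta,\qquad \|A^+\|_F\le1/\beta+\eta .
\end{equation}
The last bound follows from the other two. Indeed, given $A$, the variable $\|A^+\zeta\|$ has second
moment $\|A^+\|_F^2$ and variance at most $\|A^+\|^2\le1/(\lambda m)$.

The next lemma says that an iteration which never applies the transpose of a random matrix cannot
find a direction that the matrix stretches unusually.

\begin{lemma}\label{lem:fresh}
For every $\eta\in(0,1)$ there is $c>0$ with the following property for large $m$.
Let $U$ be a uniformly random orthogonal $m\times m$ matrix and $X$ a fixed matrix with $m$ columns.
Let $T\le cm$, and let each of $v_0,\dots,v_{T-1}\in\R^m$ be a measurable function of the images
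under $U$ of its predecessors. With probability at least $1-e^{-cm}$,
\[
\|XUv_j\|\le\big(\|X\|_F/\sqrt m+\eta\|X\|\big)\|v_j\|\qquad\text{for all }j<T .
\]
\end{lemma}

\begin{proof}
Orthonormalize the $v_j$ in order to obtain $w_0,\dots,w_{T-1}$. If $v_j$ lies in the span of the
earlier $w_i$, choose $w_j$ orthogonal to them by a fixed rule. Then $w_j$ is a function of
$Uw_0,\dots,Uw_{j-1}$. By induction, given these vectors, $U$ is uniform among the orthogonal
matrices that produce them. So $Uw_j$ is uniform on the unit sphere of their orthogonal complement,
and $Y=[Uw_0,\dots,Uw_{T-1}]$ is a uniformly distributed orthonormal frame.

For a fixed unit vector $y\in\R^T$, the vector $Yy$ is uniform on the sphere and
$\E\|XYy\|\le\|X\|_F/\sqrt m$. By concentration on the sphere, $\|XYy\|$ exceeds this bound by more than
$\eta\|X\|/2$ with probability at most $2e^{-c_0\eta^2m}$, where $c_0>0$ is absolute.
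A union bound over an $\eta/2$-net with at most $(5/\eta)^T$ points gives
$\|XY\|\le\|X\|_F/\sqrt m+\eta\|X\|$. Every $v_j$ lies in the span of the $w_i$, so the claim follows.
\end{proof}

To apply the lemma we write $A=U^\top A_0$, with $A_0$ Gaussian and independent of $U$, and
condition on $A_0$. Then $A^+=A_0^+U$. By \eqref{eq:gauss}, for every $\eta>0$ there is $c>0$ such
that, if each $v_j$ is a function of $A^+v_0,\dots,A^+v_{j-1}$, then with overwhelming probability
\begin{equation}\label{eq:gain}
\|A^+v_j\|\le\frac{1+\eta}{\beta\sqrt m}\,\|v_j\|\qquad\text{for all }j\le cn .
\end{equation}

We now rewrite Algorithm~\ref{alg}. We have $Q=(A+E)\Omega$, where the columns of $E\Omega$ are
$N(\theta_0+\omega_i)-N(\theta_0)$. The matrix $E$ does not depend on $A$, and
$\|E\|_F\le2\epsilon\sqrt m/\sigma$ by A2. Since $\Omega(Q^\top Q)^{-1}Q^\top=(A+E)^+$ almost surely, the errors
$u_j=\theta_j-\theta^*$ satisfy
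\begin{equation}\label{eq:rec}
u_{j+1}=-(A+E)^+\widetilde R(u_j),\qquad \widetilde R(u)=R(u)-Eu .
\end{equation}

\begin{theorem}\label{thm:upper}
Assume A1 and A2.
\begin{itemize}
\item[(a)] For every $\delta>0$ there are $\rho<1$ and $c,C>0$ such that, for $\sigma\ge C\epsilon$,
with overwhelming probability
\[
\|\theta_j-\theta^*\|\le\max\{r_*+\delta,\ \rho^j\|\theta_0-\theta^*\|\}\qquad\text{for all }j\le cn .
\]
\item[(b)] Let $\alpha>1+\gamma^2$ and $\gamma/\beta<\rho<1$. There are $c,C>0$ such that the
following holds. If $\sigma\ge C\epsilon$, and the Jacobian of $N$ is $\Lambda$-Lipschitz with
$\Lambda\|\theta_0-\theta^*\|\le e^{cn}$, then with overwhelming probability
\[
\|\theta_j-\theta^*\|\le\rho^j\|\theta_0-\theta^*\|\qquad\text{for all }j\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta>0$ be small and $2\epsilon/\sigma\le\eta$. We first prove both statements for the
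iteration $u_{j+1}=\Phi(u_j)$, where $\Phi(u)=-A^+\widetilde R(u)$. The map $\widetilde R$ is
deterministic, so \eqref{eq:gain} applies to $v_j=\widetilde R(u_j)$. For $j\le T:=\lfloor c_1n\rfloor$,
with a suitable $c_1>0$, it gives
\[
\|u_{j+1}\|\le f(\|u_j\|),\qquad f(r)=(1+\eta)\big(\psi(r)+\eta r\big)/\beta .
\]

For (a), let $r_1=r_*+\delta$. Since $\psi(r_1)<\beta r_1$, we can choose $\eta$ so that
$\rho:=f(r_1)/r_1<1$. As $f$ is concave and increasing, $f(r)\le\rho\max\{r,r_1\}$.
The claim follows by induction.

For (b), choose $\eta$ and $\rho_2$ with $\rho_1:=(1+\eta)(\gamma+\eta)/\beta<\rho_2<\rho$. Then
$\|u_j\|\le\rho_1^j\|u_0\|$ for $j\le T$. To pass beyond $T$, let $M=D\Phi(0)$. We have
$\|D\widetilde R(0)\|\le(\gamma+\eta)\sqrt m$. Applying \eqref{eq:gain} to the orbits of the $n$
coordinate vectors under $M$ shows that $\|M^j\|\le\sqrt n\rho_1^j$ for $j\le T$, with overwhelming
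probability. For large $n$ we have $\sqrt n\rho_1^T\le\rho_2^T$, and then
$\|M^j\|\le\sqrt n\rho_2^j$ for every $j$. The norm $|u|_*=\sup_{j\ge0}\rho_2^{-j}\|M^ju\|$ therefore satisfies
\[
\|u\|\le|u|_*\le\sqrt n\|u\|,\qquad |Mu|_*\le\rho_2|u|_* .
\]
By \eqref{eq:gauss}, $\|A^+\|\le1$, so $\|\Phi(u)-Mu\|\le\Lambda\|u\|^2$. It follows that
$|\Phi(u)|_*\le\rho|u|_*$ whenever $\sqrt n\Lambda|u|_*\le\rho-\rho_2$.
We have $|u_T|_*\le\rho_2^T\|u_0\|$, so this condition holds at $u_T$ if $c$ is small. It then holds at
all later iterates, and $\|u_j\|\le\rho^j\|u_0\|$ for all $j$.

It remains to replace $A$ by $A+E$, as in \eqref{eq:rec}. Let $\mathcal B$ be the set of matrices $X$
for which the iteration $u\mapsto-X^+\widetilde R(u)$ violates the conclusion. This set is
deterministic, and we have shown $\P(A\in\mathcal B)\le e^{-c_2n}$ with $c_2$ independent of $\sigma$.
The density of $A+E$ with respect to the law of $A$ has second moment $\exp(\|E\|_F^2)$.
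By the Cauchy--Schwarz inequality,
\[
\P(A+E\in\mathcal B)\le\exp\big(-c_2n/2+2\epsilon^2m/\sigma^2\big)\le e^{-c_2n/4}
\]
when $\sigma\ge C\epsilon$ and $C$ is large.
\end{proof}

The proof of (a) also covers a fixed error of norm $\nu\sqrt m$ in the data, with $\psi+\nu$ in place
of $\psi$ in \eqref{eq:rstar}.

\subsection{Comparison to all other algorithms}

If $\gamma<\infty$, then $\theta^*$ is almost surely the only zero of $F$, for every $\alpha>1$.
To see this, restrict to bounded $\|A\|$ and to an annulus around $\theta^*$. A zero there forces
$\|F\|=O(t)$ at one of the $O(t^{-n})$ points of a $t$-net. This has probability $O(t^{m-n})$,
and we let $t\to0$. Any obstacle to exact recovery is therefore the cost of the search.

We allow competing algorithms much more than forward evaluations. They may be randomized and have
unlimited memory and computing power. A \emph{query} at $\theta$ returns $F$ and all of its
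derivatives at $\theta$. The output is denoted by $\widehat\theta$.

\begin{theorem}\label{thm:lower}
Assume A1, let $\alpha<1+\gamma^2$ and let $0<\delta<r_*$. There are $c,D>0$ such that the following
holds for large $n$. For every algorithm that is given $A$ and $d$ and makes at most $e^{cn}$ queries,
there are a smooth $N$ satisfying A2 and a point $\theta^*$ with $\|\theta^*\|\le D$ for which
\[
\P\big(\|\widehat\theta-\theta^*\|\le r_*-\delta\big)\le e^{-cn}.
\]
\end{theorem}

\begin{proof}
Fix $r\in(r_*-\delta,r_*)$. Since $\psi(r)>\beta r$, there are $s,\eta>0$ and $\kappa<1$ with
$\sqrt{1+\eta}\,\beta r<s<\kappa\psi(r)$. Choose a smooth $\chi:[0,\infty)\to[0,s]$ that equals $s$
near $0$, vanishes on $[r,\infty)$, and has $|\chi'|\le\kappa\psi(r)/r$. By concavity,
\[
|\chi(t)-\chi(t')|\le\kappa\psi(r)\min\{1,|t-t'|/r\}\le\kappa\psi(|t-t'|).
\]
Put $\tau^2=s^2/(\eta\lambda)$. Draw $\theta^*\sim\mathcal N(0,\tau^2I/n)$ and
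$\zeta\sim\mathcal N(0,I_m)$, independently of each other and of $A$, and set
\[
N(\theta)=\chi(\|\theta-\theta^*\|)\,\zeta .
\]
With overwhelming probability $\|\theta^*\|\le D:=2\tau$ and $\|\zeta\|\le\sqrt m/\kappa$, and then A2 holds.

The data are $d=A\theta^*+s\zeta$. Given $A$ and $d$, the vector $\theta^*$ is Gaussian with inverse
covariance $A^\top A/s^2+nI/\tau^2$. On the event $A^\top A\succeq\lambda mI$, this matrix is at most
$(1+\eta)A^\top A/s^2$. Anderson's inequality \cite{Anderson} states that the Gaussian measure of a
centered ball does not increase when the mean is moved away from zero or the covariance is enlarged.
So any point $p$ computed from $A$, $d$ and independent randomness satisfies
\begin{equation}\label{eq:hit}
\P(\|p-\theta^*\|\le r)\le\P\big(s\|A^+\zeta\|\le\sqrt{1+\eta}\,r\big)
+\P(A^\top A\not\succeq\lambda mI)\le e^{-c_1n},
\end{equation}
by \eqref{eq:gauss} and the choice of $s$.

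Now run the algorithm with its $T$ queries answered as if $F(\theta)=A\theta-d$. Inequality
\eqref{eq:hit} applies to each query and to the output of this run. If none of them is within $r$ of
$\theta^*$, the true run is identical and fails. The success probability is thus at most
$(T+1)e^{-c_1n}$. Averaging over the pairs $(\theta^*,\zeta)$ that satisfy the two norm bounds gives one
pair with success probability at most $2(T+1)e^{-c_1n}$. Take $c=c_1/3$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the best error that subexponentially many
queries can guarantee. For $\psi(r)=\min\{2\epsilon,\gamma r\}$ it is
\[
r_*=0\quad\text{if }\alpha>1+\gamma^2,\qquad
r_*=\frac{2\epsilon}{\sqrt{\alpha-1}}\quad\text{if }\alpha<1+\gamma^2 .
\]
For a perturbation that is rough on all small scales, $\psi(r)=\min\{2\epsilon,Kr^q\}$ with $0<q<1$, it is
$\min\{2\epsilon/\beta,(K/\beta)^{1/(1-q)}\}$. The same iteration attains all of these values.

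\subsection{Comparison to descent methods}

We next show that the ensemble method has an exponential advantage over descent methods above the
threshold. Fix $K\ge1$. A \emph{$K$-local method} starts at $\theta_0=0$ and is given $d$, but not $A$.
A query at $\theta$ returns $F$ and all of its derivatives if $\|F(\theta)\|\le K\|F(\theta_0)\|$.
Otherwise the method learns only that the point is rejected.

With $K=1$ this includes gradient, Newton and Gauss--Newton methods that backtrack or shrink a trust
region by a fixed factor until the misfit decreases. With larger $K$ it includes stochastic gradient
descent, momentum methods and ADAM, for as long as their residual stays below $K$ times its initial value.

\begin{theorem}\label{thm:local}
Assume A1 with $\alpha\ge8$, and let $\psi(r)=\min\{2\epsilon,\gamma r\}$ with $\gamma\ge14$.
For every $K$-local method with $T$ queries there are a smooth $N$ satisfying A2 and a point
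$\theta^*\ne0$ for which
\[
\P\big(\|\widehat\theta-\theta^*\|\le\tfrac12\|\theta_0-\theta^*\|\big)\le2(T+3)e^{-n/4}.
\]
\end{theorem}

\begin{proof}
The perturbation will imitate a second linear trend. Put $\bar r=\epsilon/5$ and $r=\bar r/(13K)$.
Let $\theta^*$ be uniform on the sphere of radius $r$ and let $G$ be a copy of $A$, with all three
independent. Let
\[
Z=\{\theta:\ \|\theta\|\le\bar r,\ \|\theta-\theta^*\|\ge r/2\}.
\]
Choose a smooth $\chi:\R^n\to[0,1]$ that equals $1$ near $Z$ and vanishes near $\theta^*$ and for
$\|\theta\|\ge2\bar r$. Using two radial cutoffs, we arrange $\|\nabla\chi\|\le2.4/r$ for
$\|\theta-\theta^*\|\le r/2$ and $\|\nabla\chi\|\le2/\bar r$ elsewhere. Set
\[
p(\theta)=\chi(\theta)(\theta+\theta^*),\qquad N(\theta)=G\big(p(\theta)-\theta^*\big).
\]
The map $p$ is $7$-Lipschitz and $\|p\|\le2.5\,\bar r$. Hence A2 holds whenever $\|G\|\le2\sqrt m$.
We have
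\[
d=(A-G)\theta^*,\qquad F(\theta)=A(\theta-\theta^*)+Gp(\theta),
\]
and near $Z$ this becomes $F(\theta)=(A+G)\theta-d$.

Since $m\ge8n$, the singular values of the $m\times2n$ matrix $[A\ G]$ lie in $[\sqrt m/4,2\sqrt m]$,
except with probability $2e^{-n/4}$. In that case $\|F(0)\|\le3r\sqrt m$, while for $\|\theta\|>\bar r$
\[
\|F(\theta)\|\ge\sqrt m\,\|\theta-\theta^*\|/4>3Kr\sqrt m .
\]
So every query outside the ball of radius $\bar r$ is rejected.

The matrices $A+G$ and $A-G$ are independent. Given $\theta^*$, the vector $d$ is therefore independent
of $A+G$ and has law $\mathcal N(0,2r^2I)$. Thus the pair $(A+G,d)$ is independent of $\theta^*$.
Run the method as if $F(\theta)=(A+G)\theta-d$ for $\|\theta\|\le\bar r$, and reject all other queries.
This run is independent of $\theta^*$. A ball of radius $r/2$ meets the sphere of radius $r$ within a cap
of angular radius $\pi/6$, which has measure at most $e^{-3n/8}$. Except with probability
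$(T+1)e^{-3n/8}+2e^{-n/4}$, the two runs agree and the output is farther than $r/2$ from $\theta^*$.
Finally, $\P(\|G\|\le2\sqrt m)\ge1/2$, and averaging over $(G,\theta^*)$ on this event gives the instance.
\end{proof}

With fixed cutoff profiles, these instances have $\Lambda\|\theta_0-\theta^*\|=O(\sqrt m)$. If
$\alpha>1+\gamma^2$, Algorithm~\ref{alg} therefore solves them to relative accuracy $\delta$ with
$n+O(\log(1/\delta))$ evaluations. Its advantage comes from evaluating $F$ at distant points of large
misfit, where the trend dominates the perturbation.

\section{Improvements and extensions}\label{sec:ext}

\subsection{Working with a single particle}

Algorithm~\ref{alg} stores $n$ particles. We now consider the basic method of \cite{HLR}, which uses $H=I$ and
draws $k$ new particles $\omega_i=\sigma\xi_i$ at every step. We take the $\xi_i$ independent and uniform on
$\{-1,1\}^n$, and use a constant step:
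\begin{equation}\label{eq:memless}
\theta_{j+1}=\theta_j-\frac{h}{k\sigma^2m}\,\Omega_jQ_j^\top F(\theta_j).
\end{equation}

Suppose that at the current point $\theta$ some matrix $J$ satisfies
$\|F(\theta+\sigma\xi)-F(\theta)-\sigma J\xi\|\le\kappa\sigma\sqrt m$ for all $\xi$. Put
$g=J^\top F(\theta)/m$ and $\bar e=\kappa\|F(\theta)\|/\sqrt m$. The step is then $-h\bar y$, where
$\bar y$ is the average of $k$ independent copies of $\xi(\xi^\top g+e(\xi))$ and $|e(\xi)|\le\bar e$.
From $\E\xi\xi^\top=I$ and $\|\xi\|^2=n$ we obtain
\begin{equation}\label{eq:moments}
\|\E\bar y-g\|\le\bar e,\qquad \E\|\bar y-\E\bar y\|^2\le\frac nk\,(\|g\|+\bar e)^2 .
\end{equation}
These bounds lead to the optimal error with $O(n)$ evaluations, even for $k=1$.

\begin{theorem}\label{thm:one}
Assume A1 and A2 with $\gamma<\infty$. For all $\delta,D>0$ there are $C_1,T_0>0$ such that the following
holds for large $n$. Let $\|\theta_0-\theta^*\|\le D$, $1\le k\le n$, $\sigma\ge C_1\epsilon$ and $h=k/(C_1n)$.
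After $j=\lceil T_0/h\rceil$ steps of \eqref{eq:memless}, we have $\|\theta_j-\theta^*\|\le r_*+\delta$ with
probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $W=A^\top A/m$ and $g(u)=W(u+A^+R(u))$. We work on the event $\lambda I\preceq W\preceq9I$,
where $g$ is $(9+3\gamma)$-Lipschitz and $g(0)=0$. Put $r_1=r_*+\delta/2$. Choose, in this order, $\eta>0$,
a time $t_0$ and an integer $a\ge1$ such that
\[
\rho:=\frac{\eta+\psi(r_1)/\beta}{r_1}<1,\qquad
e^{-\lambda t_0}\Big(D^2+\frac{4\epsilon^2}{\beta^2}\Big)\le\frac{\eta^2}2,\qquad
\rho^{a-1}\Big(\eta+\frac{2\epsilon}\beta\Big)\le r_1 .
\]
Set $T_0=at_0$. Let $x(t)$ solve $\dot x=-g(x)$ with $x(0)=u_0$, and let $x_0,x_1,\dots$ be its Euler
approximation with step $\tau=t_0/p$. Fix the integer $p$, independently of $n$, so large that
$\tau\le1/9$ and $\|x_{ap}-x(T_0)\|\le\delta/4$.

With $z_t=A^+R(x_t)$, the Euler scheme reads $x_{t+1}=(I-\tau W)x_t-\tau Wz_t$. In an eigenbasis of
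$W$, each coordinate of $x_{t+1}$ is a convex combination of those of $x_t$ and $-z_t$. Applying Jensen's
inequality to each coordinate and iterating gives
\[
\|x_t\|^2\le e^{-\lambda\tau t}D^2+\sum_{i=0}^{t-1}\|P_iz_{t-1-i}\|^2,\qquad
P_i=\big(\tau W(I-\tau W)^i\big)^{1/2}.
\]
Note that $\sum_{i\ge0}P_i^2=I$ and $\sum_{i\ge p}P_i^2\preceq e^{-\lambda t_0}I$.

Write $A=U^\top A_0$ as before. The matrix $W$ depends only on $A_0$, so Lemma~\ref{lem:fresh} applies to
$v_t=R(x_t)$ and each $X=P_iA_0^+$. For any fixed $\eta'>0$ and all $i,t\le ap$, with overwhelming probability
\[
\|P_iz_t\|\le(\|P_iA^+\|_F+\eta')\,\psi(\|x_t\|).
\]
We split the sum at $i=p$, use $\psi\le2\epsilon$ and \eqref{eq:gauss}, and take $\eta'$ and the tolerance
in \eqref{eq:gauss} small. This yields
\[
\|x_t\|^2\le\eta^2+\beta^{-2}\max_{t-p\le s<t}\psi(\|x_s\|)^2\qquad(p\le t\le ap).
\]
The numbers $y_i=\max_{ip\le t\le ap}\|x_t\|$ thus satisfy $y_1\le\eta+2\epsilon/\beta$ and, by concavity,
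$y_{i+1}\le\eta+\psi(y_i)/\beta\le\rho\max\{y_i,r_1\}$. Hence $y_a\le r_1$ and
$\|x(T_0)\|\le r_*+3\delta/4$.

Finally, condition on $A$ and apply \eqref{eq:moments} with $J=A$ and $\kappa=2\epsilon/\sigma$. Below, $C$
denotes constants independent of $n$, $k$ and $C_1\ge1$. We have
$u_{i+1}=u_i-h(g(u_i)+b_i+\nu_i)$, where $\|b_i\|\le C\|u_i\|/C_1$ and $\nu_i$ is a martingale
difference with conditional second moment at most $C(n/k)\|u_i\|^2$. Since $hn/k=1/C_1$, it follows that
$\E\|u_{i+1}\|^2\le(1+Ch)\E\|u_i\|^2$, so $\E\|u_i\|^2\le C$ for $i\le j$. Every partial sum of
$h(b_i+\nu_i)$ then has $L^2$ norm at most $C/\sqrt{C_1}$. The discrete Gronwall inequality and the
$O(h)$ error of Euler's method give $\E\|u_j-x(T_0)\|^2\le C/C_1$. For large $C_1$, Markov's inequality
completes the proof.
\end{proof}

\subsection{Nonlinear trends and arbitrary starting points}

At the price of a constant factor in the number of data, \eqref{eq:memless} converges exactly from every
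start. The trend may now be deterministic and nonlinear, and the randomness is moved to the perturbation.
Let $F(\theta)=S(\theta)+R(u)$ with $S(\theta^*)=0$, and replace A1 and A2 by the following.
\begin{itemize}
\item[B1:] The Jacobian $J$ of $S$ has norm at most $L\sqrt m$ and is $M\sqrt m$-Lipschitz, and
$u^\top J(\theta)^\top S(\theta)\ge m\|u\|^2$ for all $\theta$.
\item[B2:] $N$ is a random continuous map. For some $\gamma\ge1$ and all $w,\theta,\theta'$ and $t>0$,
\[
\P\big(|w^\top(N(\theta)-N(\theta'))|>t\gamma\|w\|\|\theta-\theta'\|\big)\le2e^{-t^2/2}.
\]
\end{itemize}
The last condition in B1 holds if $\frac12\|S\|^2$ is $m$-strongly convex, and it forces $L\ge1$.
Let $\mathcal E$ be the event that $N$ satisfies A2 with $\psi(r)=\min\{2\epsilon,\gamma r\}$ and that its
Jacobian is $(m^2/\epsilon)$-Lipschitz. For example, a uniformly random rotation of any fixed map with these
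two properties satisfies B2.

\begin{theorem}\label{thm:nonlinear}
There is an absolute constant $C$ with the following property. Assume B1, B2 and
\[
m\ge CL^2\gamma^2n,\qquad \frac{2\epsilon}\sigma+\frac{Mn\sigma}2\le\frac1{4(L+\gamma)},\qquad
h=\frac{2k}{9L^4(n+k)} .
\]
For all $N$ in $\mathcal E$ outside an event of probability $Ce^{-n}\log m$, and for every $\theta_0$, the
iterates \eqref{eq:memless} satisfy
\[
\E\|\theta_j-\theta^*\|^2\le\Big(1-\frac k{9L^4(n+k)}\Big)^j\|\theta_0-\theta^*\|^2\qquad\text{for all }j\ge0 .
\]
The expectation is over the particles.
\end{theorem}

\begin{proof}
The hypotheses imply $8M\epsilon\le1$ and $L,\gamma\le\sqrt m$. We first show that
\begin{equation}\label{eq:incoh}
\|J(\theta)^\top R(u)\|\le m\|u\|/4\qquad\text{for all }u .
\end{equation}
For $\|u\|\ge8L\epsilon$ this follows from $\|R\|\le2\epsilon\sqrt m$.

Let $r\le8L\epsilon$, and consider the process $v^\top J(\theta)^\top R(u)$ indexed by $\|u\|\le r$ and
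$\|v\|\le1$. It vanishes at $u=0$. By B2 and $Mr\le L$, its increments are sub-Gaussian for a multiple of
the metric $L\gamma\sqrt m(\|u-u'\|+r\|v-v'\|)$. The index set is a product of two $n$-dimensional balls.
The tail form of Dudley's inequality \cite[Sec.~8.1]{Vershynin} therefore bounds the supremum by
$C'L\gamma r\sqrt{mn}\le mr/16$, except with probability $2e^{-n}$. Put $r_0=\epsilon/(16m^2)$. A union bound
over $O(\log m)$ dyadic radii gives \eqref{eq:incoh}, with $1/8$ in place of $1/4$, for $r_0\le\|u\|\le8L\epsilon$.

If $\|u\|<r_0$, write $u=s\tilde u$ with $\|\tilde u\|=r_0$ and $0\le s<1$. Taylor's theorem gives
$\|R(u)-sR(\tilde u)\|\le(m^2/\epsilon)r_0\|u\|=\|u\|/16$. Hence
\[
\|J(\theta)^\top R(u)-sJ(\theta^*+\tilde u)^\top R(\tilde u)\|
\le\big(L\sqrt m/16+Mm\gamma r_0\big)\|u\|\le m\|u\|/8 .
\]
This proves \eqref{eq:incoh}.

Now apply \eqref{eq:moments} with $J=J(\theta)$ and $\kappa=2\epsilon/\sigma+Mn\sigma/2$. Since
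$\|F(\theta)\|\le(L+\gamma)\sqrt m\|u\|$, we have $\bar e\le\|u\|/4$. By B1 and \eqref{eq:incoh},
$u^\top\E\bar y\ge\|u\|^2/2$ and $\|g\|+\bar e\le\frac32L^2\|u\|$. Consequently
\[
\E\|u-h\bar y\|^2\le\Big(1-h+\tfrac94L^4h^2\,\frac{n+k}k\Big)\|u\|^2=(1-h/2)\|u\|^2 .\qedhere
\]
\end{proof}

The rate does not depend on the amplitude or the slope of the perturbation. A suitable $\sigma$ exists
whenever $64\epsilon Mn(L+\gamma)^2\le1$, and in particular for every linear trend.

\section{Examples}\label{sec:ex}

\subsection{Regression with a sinusoidal perturbation}

We return to the example of \cite{HLR}, $N(\theta)=\epsilon\sin(lB\theta)$, and take $B$ to be an independent
copy of $A$. Here the separation from gradient descent occurs for typical $B$.

\begin{proposition}
Assume A1 with $\alpha\ge(1+\epsilon l)^2$. Let $\theta_0=0$ and $\|\theta^*\|=r>0$, with $\epsilon,l,r$ fixed.
\begin{itemize}
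\item[(a)] If $\sigma$ exceeds a constant, Algorithm~\ref{alg} converges linearly to $\theta^*$ with
overwhelming probability.
\item[(b)] If $l\ge l_0(\epsilon,r)$, then with overwhelming probability $\phi(\theta)>\phi(0)$ for all
$\|\theta\|=1/l$. Gradient flow, and every method that follows a continuous path of nonincreasing misfit, then stays
within $1/l$ of its start forever.
\end{itemize}
\end{proposition}

\begin{proof}
For any $\eta>0$ we have $\|B\|\le(1+\alpha^{-1/2}+\eta)\sqrt m$ with overwhelming probability. Then A2 holds
with $\psi(t)=\min\{2\epsilon,\gamma t\}$ and $\gamma=\epsilon l(1+\alpha^{-1/2}+\eta)$, and
$\Lambda\le\epsilon l^2\|B\|^2$. Since
$\epsilon l(1+\alpha^{-1/2})\le(\alpha-1)/\sqrt\alpha<\beta$, Theorem~\ref{thm:upper}(b) gives (a).

For a unit vector $v$, the quantity $X(v)=(\phi(v/l)-\phi(0))/(m\epsilon^2)$ is the average of $m$ independent
copies of $y^2/2-yz$, where
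\[
y=\frac{a^\top v}{\epsilon l}+\sin(b^\top v),\qquad z=\frac{a^\top\theta^*}\epsilon+\sin(l\,b^\top\theta^*),
\]
and $a,b$ are independent standard normal vectors. We have
$2\,\E\sin(b^\top v)\sin(b^\top w)=e^{-\|v-w\|^2/2}-e^{-\|v+w\|^2/2}$. For large $l$ it follows that
\[
\E X(v)\ge\frac{1-e^{-2}}4-\frac r{\epsilon^2l}-\frac12e^{-(lr-1)^2/2}\ge0.2 .
\]
Let $\epsilon l\ge1$. The constants below then depend only on $r/\epsilon$. Bernstein's inequality gives
$\P(X(v)<0.1)\le2e^{-cm}$. When $\|A\|,\|B\|\le3\sqrt m$, the function $X$ is $C$-Lipschitz on the sphere.
A union bound over a net with $(C')^n$ points proves (b), because $m/n\ge(\epsilon l)^2$ is large.
\end{proof}

The experiment in \cite{HLR} has $\alpha=1.5$ and $\epsilon l=20$. With standard normal entries it lies far
below the threshold. There Theorem~\ref{thm:upper}(a) gives, for large $n$, an error of at most about
$2\sqrt2\,\epsilon$, whatever the frequency.

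\subsection{Stationary random perturbations}

The perturbation in Theorem~\ref{thm:lower} is concentrated at the solution. Up to a logarithm, the same
barrier appears for a stationary field that is independent of the solution. Let the components of $N/\epsilon$
be independent centered Gaussian fields with covariance
$\mathcal K(\theta,\theta')=\exp(-l^2\|\theta-\theta'\|^2/2)$. The slope of $N$ is $\epsilon l$ in root mean square.

\begin{proposition}
Fix any $A$ with $\|A\|\le3\sqrt m$, and let $\theta^*\sim\mathcal N(0,\epsilon^2I/m)$ be independent of $N$.
Every algorithm that is given $A$ and $d$, and asks for $T$ values or directional derivatives of $N$ of any
order, satisfies
\[
\P\Big(\|\widehat\theta-\theta^*\|\le\frac\epsilon{10}\sqrt{\frac nm}\Big)
\le e^{-n/2}+2(mTq)^{1/3},\qquad q=\Big(1+\frac{\epsilon^2l^2}{10m}\Big)^{-n/2}.
\]
\end{proposition}

\begin{proof}
The vector $z=N(\theta^*)/\epsilon$ is standard normal and independent of $\theta^*$. Given $d$, the law of
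$\theta^*$ is therefore Gaussian with covariance $\epsilon^2(mI+A^\top A)^{-1}\succeq\epsilon^2I/(10m)$.
Hence $\E[\mathcal K(\theta,\theta^*)\mid d]\le q$ for all $\theta$. By Schur's test, the integral operator of
$\mathcal K$ under this law has norm at most $q$. Equivalently, $\E[e(\theta^*)^2\mid d]\le q$ for every unit
element $e$ of the reproducing kernel Hilbert space of $\mathcal K$.

Each query is represented by an element of that space. Orthonormalize these elements to obtain $e_1,e_2,\dots$,
and let $\xi_1,\xi_2,\ldots\in\R^m$ be the corresponding answers for $N/\epsilon$. Put
$s_j=\sum_{i\le j}e_i(\theta^*)^2$ and $\hat z_j=\sum_{i\le j}e_i(\theta^*)\xi_i$.
Let $\P_0$ be the law under which $(\theta^*,z)$ is unchanged but the $\xi_i$ are independent standard normal
vectors. Under $\P_0$ the run is independent of $\theta^*$ given $d$. So $\E_0s_T\le Tq$, and the
success probability is at most $\P(\chi^2_n\le n/10)\le e^{-n/2}$.

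Fix $\delta\le1/2$, and stop the run before any answer that would make $s_j>\delta$. Let $s$ and $\hat z$ be the
stopped values. At a given transcript, the conditional density of the answers given $(\theta^*,z)$ is the same as for
the nonadaptive queries that the transcript determines. By Bayes' formula, the likelihood ratio of $\P$ to $\P_0$ is
thus the density of $\mathcal N(\hat z,(1-s)I)$ at $z$, divided by that of $\mathcal N(0,I)$ at $z$.
Under $\P_0$ the process $\hat z_j$ is a martingale given $(\theta^*,z)$, so $\E_0\|z-\hat z\|^2\le m(1+\delta)$.
For the stopped runs we obtain
\[
\mathrm{KL}(\P_0\,\|\,\P)\le\frac{m(1+\delta)}{2(1-\delta)}-\frac m2\le2m\delta .
\]
By Pinsker's inequality, the probability under $\P$ of stopping or succeeding is at most
$e^{-n/2}+Tq/\delta+\sqrt{m\delta}$. Take $\delta=(Tq)^{2/3}m^{-1/3}$. If this exceeds $1/2$, the claimed bound
exceeds one.
\end{proof}

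For $n\ge\log m$, exact recovery with a number of queries polynomial in $m$ therefore requires
$m\gtrsim(\epsilon l)^2n/\log m$.

\section{Conclusions}\label{sec:conc}

In this paper, we have shown that the ensemble iteration of \cite{HLR} is optimal for a Gaussian linear trend with
an arbitrary bounded perturbation. It attains the error $r_*$ of \eqref{eq:rstar}, and guaranteeing any smaller error costs
exponentially many evaluations. Above the threshold $m/n=1+\gamma^2$ it finds the exact solution, while descent
methods with exact derivatives can still need exponentially many evaluations.

The results have limits. The constant in the threshold is sharp for the class A2, and an algorithm that exploits
a particular perturbation, such as a sinusoid, may need fewer data. We do not settle the critical case
$\alpha=1+\gamma^2$. For the method without memory, we reach any fixed accuracy above the sharp threshold, but we prove
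exact convergence only with a constant factor more data. Finally, we do not show that the forward map of a deep network
splits into a trend and a perturbation satisfying B1 and B2. Finding networks for which it does is a natural next step.

\end{document}
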